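# Dithered Classifiers and the Optimal Trade-off between Regret and Classification Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classification instability (CIS) is the probability that two independently trained copies of a classifier disagree. Under Hölder smoothness $\gamma$ and margin exponent $\alpha$, Sun, Qiao and Cheng obtained the CIS rate $n^{-\alpha\gamma/(2\gamma+d)}$ for plug-in classifiers built on rate-optimal regression estimates. We study the least worst-case CIS of an arbitrary classifier with worst-case regret at most $r$. For $\alpha<2$ and $\alpha\gamma<d$, we prove that it has exact order
$$n^{-1/2}\,r^{-\{1-\alpha+d/(2\gamma)\}/(1+\alpha)}$$
for all $r$ from the order of the minimax regret up to a small constant. The known rate is one endpoint of this curve. For $\gamma\le1$ we also determine the curve when $\alpha\ge2$, over a polynomial range of $r$, and find a phase transition at $\alpha=2$. The optimal classifiers are deterministic, while the lower bounds allow shared randomness. As a consequence, the minimax rate for the sum of regret and CIS is polynomially faster than the rate of any regret-optimal classifier.

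## 1 Introduction

Two analysts who apply one classification method to independent samples from one population should reach similar predictions. Accuracy gives only weak control of their disagreement, because a prediction costs little to change where the two classes are almost equally likely. Agreement alone is no better a goal, since a constant classifier never disagrees with itself. The relevant question is how much agreement is possible at a prescribed accuracy.

### 1.1 Stability

Sun, Qiao and Cheng (2016), henceforth SQC, introduced CIS. Building on Samworth (2012), they minimized its asymptotic expansion over weighted nearest neighbor rules subject to a regret constraint. This produced the stabilized nearest neighbor (SNN) classifier. In the model of Audibert and Tsybakov (2007), their Theorems 3–5 give the CIS rate $n^{-\alpha\gamma/(2\gamma+d)}$ for SNN and for other plug-in rules that obey a rate-optimal exponential inequality.

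The same upper bound was later proved for divide-and-conquer rules (Qiao et al., 2019; Ryu and Kim, 2022) and for interpolating rules (Xing et al., 2022). To our knowledge it has remained the best uniform guarantee in this model.

A parallel literature studies agreement between runs that share a random seed (Impagliazzo et al., 2022). Hopkins et al. (2025) introduced a pointwise version, and Zhang (2026) found its optimal sample complexity for VC classes on countable domains. Those results are distribution-free and do not describe the effect of smoothness or of a margin condition. Related trade-offs in estimation are studied by Derumigny and Schmidt-Hieber (2023) for bias and variance, and by Chakraborty et al. (2026) for accuracy and sensitivity to one observation.

### 1.2 Overview

We consider the constrained problem of SQC in the minimax sense and over all procedures. There are three contributions.

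1. We construct classifiers whose CIS is of smaller order than $n^{-\alpha\gamma/(2\gamma+d)}$ as soon as the regret may exceed its minimax order by a diverging factor.
2. We prove matching lower bounds for every procedure. At the minimax regret, they extend Theorem 4 of SQC by removing both the plug-in form and the exponential inequality.
3. We show that the answer changes if the two classes may be exactly tied with positive probability. No regret-optimal classifier then has vanishing worst-case CIS.

Section 2 sets up the problem and Section 3 defines the classifiers. Section 4 states the theorems, and Section 5 compares them with earlier rates. Section 6 lists the cases left open. All proofs are in the appendices.

## 2 Classification Instability

Let $(X,Y)\in[0,1]^d\times\{-1,1\}$ have law $P$. Write $\mu$ for the law of $X$ and $f(x)=\mathbb E(Y\mid X=x)$. We set $\operatorname{sgn}t=1$ for $t>0$ and $\operatorname{sgn}t=-1$ otherwise. A procedure $\Psi$ maps a sample $\mathcal D$ of $n$ independent observations to a classifier $\hat\phi$, and
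$$\mathrm{Regret}(\Psi)=\mathbb E\int|f|\,\mathbf 1\{\hat\phi\ne\operatorname{sgn}f\}\,d\mu .$$

**Definition 1** (Classification Instability; SQC). Let $\hat\phi_1,\hat\phi_2$ be the outputs of $\Psi$ on two independent samples, and let $p(x)=\mathbb P(\hat\phi(x)=1)$. Then
$$\mathrm{CIS}(\Psi)=\mathbb E\,\mu(\hat\phi_1\ne\hat\phi_2)=2\int p(1-p)\,d\mu .$$

Fix $\alpha,\gamma>0$ and let $\ell=\lceil\gamma\rceil-1$. The class $\mathcal P$ consists of all $P$ with the following properties.

**(A1) Smoothness.** The function $f:\mathbb R^d\to[-1,1]$ is $C^\ell$, and its Taylor polynomials $f_x$ of degree $\ell$ satisfy $|f(y)-f_x(y)|\le L\|y-x\|^\gamma$.

**(A2) Margin.** $\mu(|f|\le t)\le C_0t^\alpha$ for all $t>0$.

**(A3) Strong density.** On its support $A$, the measure $\mu$ has a density with values in $[\mu_-,\mu_+]$, where $\mu_->0$. For $x\in A$ and $\rho\le r_0$, where $r_0\le1$, the set $A$ fills at least a fraction $c_0$ of the ball $B(x,\rho)$.

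For the lower bounds we assume that $C_0,\mu_+$ are large enough and $c_0,\mu_-$ are small enough, in terms of $(d,\alpha,\gamma,L)$. Some such condition is needed, since $\mathcal P$ could otherwise be empty. Constants $c,C$ and those implicit in $\asymp$ depend only on the parameters of $\mathcal P$. By (A3), there is $c_1\in(0,1]$ with
$$\mu(B(x,\rho))\ge4c_1\rho^d\qquad(x\in A,\ \rho\le1).\tag{1}$$

Put
$$\kappa=d/\gamma,\qquad \delta_n=n^{-\gamma/(2\gamma+d)}=n^{-1/(2+\kappa)} .$$
The minimax regret rate of Audibert and Tsybakov (2007) is $\delta_n^{1+\alpha}$, and the CIS rate of SQC is $\delta_n^\alpha$.

**Definition 2** (Optimal Instability). For $\lambda\ge1$, let
$$\mathrm{CIS}^*_n(\lambda)=\inf\Big\{\sup_{\mathcal P}\mathrm{CIS}(\Psi):\ \sup_{\mathcal P}\mathrm{Regret}(\Psi)\le(\lambda\delta_n)^{1+\alpha}\Big\}.$$

The answer will be expressed through $J(\lambda)=1+\int_1^\lambda t^{1-\alpha}dt$ and
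$$\Gamma(\lambda)=\{\lambda^{\kappa-\alpha}J(\lambda)\}^{-1/2}\asymp
\begin{cases}\lambda^{\alpha-1-\kappa/2},&\alpha<2,\\ \lambda^{1-\kappa/2}(1+\log\lambda)^{-1/2},&\alpha=2,\\ \lambda^{(\alpha-\kappa)/2},&\alpha>2.\end{cases}\tag{2}$$

## 3 Dithered Classifiers

Fix $1\le\lambda\le1/\delta_n$ and put $\delta=\lambda\delta_n$. Let $h\le1$ be the smallest integer power of two with $h\ge\delta^{1/\gamma}$. Partition $\mathbb R^d$ into half-open dyadic cubes $Q$ of side $h$. For any cube, a star denotes the concentric cube with three times the side length. We write $\operatorname{frac}(t)$ for the fractional part of $t$, and $x_1$ for the first coordinate of $x$.

### 3.1 The Dithered Plug-in Classifier

Oversmoothing lowers the variance of a regression estimate. This alone need not lower CIS, because the smoothed function may stay near zero on a large set. We therefore let the threshold oscillate rapidly in space.

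On each $Q$, let $\hat f$ be the least squares polynomial of degree at most $\ell$ fitted to the observations in $Q^*$, with minimum norm if it is not unique. The *dithered plug-in* (DP) classifier is
$$\hat\phi(x)=\operatorname{sgn}\big[\hat f(x)-\delta\{K+\operatorname{frac}(nx_1/h)\}\big],$$
where the constant $K$ is fixed in Appendix A.I.

Random thresholds are a standard tool for replicability (Impagliazzo et al., 2022; Hopkins et al., 2025). Using the query in place of a seed is related to the hashing method of Cotter et al. (2019).

### 3.2 The Dithered Voting Classifier

For large $\alpha$, few points are near a tie, so most local estimates of the sign of $f$ are almost deterministic. It is then better to average these signs than to average labels.

Let $b\le h$ be the smallest integer power of two with $b\ge\delta_n^{1/\gamma}$. Put
$$k=nb^d\in[\delta_n^{-2},2^d\delta_n^{-2}],\qquad M=(h/b)^d\asymp\lambda^\kappa .$$
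For a dyadic cube $q$ of side $b$, let $N_q$ be the number of observations in $q^*$, and let $S_q$ be the sum of their labels. Define a weight $W_q$ and an odd function $\psi$ by
$$W_q=\min\Big\{1,\Big(\frac{N_q}{c_1k}-1\Big)_+\Big\},\qquad \psi(z)=\frac1{J(\lambda)}\int_0^{z\wedge\lambda}(1\vee t)^{1-\alpha}dt\quad(z\ge0).$$
Thus $\psi(z)=1$ for $z\ge\lambda$. For $x\in Q$, the *dithered voting* (DV) classifier is
$$\hat\phi(x)=\operatorname{sgn}\{T_Q-\operatorname{frac}(x_1/h)\},\qquad T_Q=\frac{\mu_+}{c_1M}\sum_{q\subset Q^*}W_q\,\psi(S_q/\sqrt k).$$
If the support $A$ is known, we use $W_q=\mathbf 1\{q\cap A\ne\emptyset\}$ instead.

## 4 Theoretical Properties

### 4.1 A Sharp Trade-off between Regret and CIS

**Theorem 1** (Upper Bound). *Let $n\ge2$ and $1\le\lambda\le1/\delta_n$.*

*(a) For all $\alpha,\gamma>0$,*
$$\sup_{\mathcal P}\mathrm{Regret}(\mathrm{DP})\le C(\lambda\delta_n)^{1+\alpha},\qquad \sup_{\mathcal P}\mathrm{CIS}(\mathrm{DP})\le C\delta_n^\alpha\lambda^{\alpha-1-\kappa/2}.$$

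*(b) For $\alpha\ge2$ and $\gamma\le1$, DV satisfies the same regret bound, and*
$$\sup_{\mathcal P}\mathrm{CIS}(\mathrm{DV})\le C\delta_n^\alpha\,\Gamma(\lambda)\,\{1+\delta_n^2\lambda^\alpha J(\lambda)\}^{1/2}.$$
*The last factor can be omitted when the support is known.*

**Theorem 2** (Lower Bound). *Suppose that $\alpha\gamma<d$, or that $\alpha\gamma=d$ and $\alpha\le1$. There are $c,c_*>0$ such that, for $1\le\lambda\le c_*/\delta_n$ and every procedure $\Psi$,*
$$\sup_{\mathcal P}\mathrm{Regret}(\Psi)\le(\lambda\delta_n)^{1+\alpha}\quad\Longrightarrow\quad\sup_{\mathcal P}\mathrm{CIS}(\Psi)\ge c\,\delta_n^\alpha\,\Gamma(\lambda).$$
*If $\alpha\gamma=d$ and $\alpha>1$, this holds with $\exp(-C\lambda^{2+\kappa})$ in place of $\Gamma(\lambda)$. Both statements remain true if $\Psi$ is given $\mu$ and the two runs share a random seed.*

Combining the two bounds gives our main result.

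**Theorem 3** (Optimal Trade-off). *There are constants $\lambda_0\ge1$ and $c_*>0$ such that*
$$\mathrm{CIS}^*_n(\lambda)\asymp n^{-\alpha\gamma/(2\gamma+d)}\,\Gamma(\lambda)$$
*uniformly in $n$ and $\lambda_0\le\lambda\le c_*/\delta_n$, in each of the following cases:*

*(i) $\alpha\le1$ and $\alpha\gamma\le d$;*

*(ii) $1<\alpha<2$ and $\alpha\gamma<d$;*

*(iii) $\alpha\ge2$, $\gamma\le1$ and $\alpha\gamma<d$, provided that $\lambda^\alpha J(\lambda)\le\delta_n^{-2}$.*

*The proviso in (iii) is not needed if procedures are given the support of $\mu$.*

The transition at $\alpha=2$ comes from the profile $\operatorname{sgn}(z)|z|^{1/\alpha}$, which saturates the margin condition. Its derivative is square integrable near zero exactly when $\alpha<2$. For $\alpha>2$, most of the information about its location lies near the crossing, as in the singular models of Ibragimov and Has'minskii (1981). The function $\psi$ concentrates the sensitivity of DV there.

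**Remark 1.** The lower bound argument of SQC subtracts two estimates of the same order, so it needs the difference of their constants to be positive. Our proof does not rely on that step. It bounds $p(1-p)$ directly.

### 4.2 The Effect of Ties

Condition (A2) forces $\mu(f=0)=0$, as in Qiao et al. (2019). SQC state the weaker condition
$$\mu(0<|f|\le t)\le C_0t^\alpha .\tag{3}$$
Let $\mathcal P^\circ\supset\mathcal P$ be the class obtained by using (3) in place of (A2).

**Theorem 4** (Ties). *Let $\alpha\gamma\le d$ and $1\le\lambda\le c_*/\delta_n$, with $c_*>0$ small enough.*

*(a) Every procedure with $\sup_{\mathcal P^\circ}\mathrm{Regret}\le(\lambda\delta_n)^{1+\alpha}$ has $\sup_{\mathcal P^\circ}\mathrm{CIS}\ge\frac18\exp(-C\lambda^{2+\kappa})$.*

*(b) Theorem 1(a) holds over $\mathcal P^\circ$ if $C\exp(-c\lambda^{2+\kappa})$ is added to the CIS bound.*

By part (a), the CIS upper bounds of SQC must be read with ties excluded. Their proof sums only over points where $f\ne0$. For $\alpha<2$, the least regret compatible with CIS of order $\delta_n^\alpha$ over $\mathcal P^\circ$ has order $(\log n/n)^{(1+\alpha)\gamma/(2\gamma+d)}$. This follows by taking $\lambda^{2+\kappa}$ to be a small multiple of $\log n$ in (a) and a large multiple in (b).

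## 5 Asymptotic Comparisons

The first corollary describes the sense in which the earlier rate is sharp.

**Corollary 1.** *Let $\alpha\gamma\le d$. Every sequence of procedures with $\sup_{\mathcal P}\mathrm{Regret}=O(\delta_n^{1+\alpha})$ satisfies*
$$\liminf_{n\to\infty}\ \delta_n^{-\alpha}\sup_{\mathcal P}\mathrm{CIS}>0 .$$
*For $(\alpha,\gamma)$ as in (i), (ii) or (iii) and any $a_n\to\infty$, some procedure has regret $O(a_n\delta_n^{1+\alpha})$ and CIS $o(\delta_n^\alpha)$, uniformly over $\mathcal P$.*

The plug-in rules in Theorem 4 of SQC have regret $O(\delta_n^{1+\alpha})$, by Lemma 3.1 of Audibert and Tsybakov (2007). The first statement therefore applies to all of them.

The second corollary involves no regret constraint.

**Corollary 2.** *For $(\alpha,\gamma)$ as in (i), (ii) or (iii), as $n\to\infty$,*
$$\inf_\Psi\sup_{\mathcal P}\{\mathrm{Regret}(\Psi)+\mathrm{CIS}(\Psi)\}\asymp
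\begin{cases}n^{-(1+\alpha)\gamma/(4\gamma+d)},&\alpha<2,\\ (n\log n)^{-3\gamma/(4\gamma+d)},&\alpha=2,\\ \delta_n^{(1+\alpha)(\alpha+\kappa)/(2+\alpha+\kappa)},&\alpha>2.\end{cases}$$
*Each rate is smaller than $\delta_n^\alpha$ by a power of $n$.*

For example, take $\alpha=1$, $\gamma=2$ and $d=4$. The guarantee for SNN is regret $n^{-1/2}$ and CIS $n^{-1/4}$. Theorem 3 shows that the best CIS at regret $r$ has order $(nr)^{-1/2}$, and DP makes both quantities $O(n^{-1/3})$. The same curve can be read from the expansions of Samworth (2012) and SQC, but only for weighted nearest neighbor rules at a fixed regular distribution.

## 6 Conclusion

The rate $n^{-\alpha\gamma/(2\gamma+d)}$ is the instability forced by minimax regret. Any diverging allowance in regret reduces it in the cases covered by Theorem 3, and that theorem gives the exact order of the reduction.

Within $\alpha\gamma\le d$, our bounds do not match for growing $\lambda$ in three cases:

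- $\alpha\ge2$ and $\gamma>1$. At $\alpha=2<\kappa$, the gap is a factor $(\log\lambda)^{1/2}$.
- $\alpha>1$ on the boundary $\alpha\gamma=d$.
- Case (iii) with unknown support, when $\lambda$ violates the proviso.

Both classifiers use the parameters of $\mathcal P$. We have not studied adaptive tuning or numerical performance.

## Appendices

### A.I Proof of Theorems 1(a) and 4(b)

We use only the weaker margin condition (3). Put $\sigma=(nh^d)^{-1/2}$, so that
$$1/n\le\sigma\le\delta\lambda^{-1-\kappa/2}\le\delta .$$

*Step 1: the regression estimate.* Fix a cube $Q$ that meets $A$. Let $u(x)$ be the vector of monomials of degree at most $\ell$ in $(x-x_Q)/h$, where $x_Q$ is the center of $Q$. Put $\Sigma=h^{-d}\int_{Q^*}uu^\top d\mu$.

By (A3), the rescaled copy of $A\cap Q^*$ has volume at least $c$. A nonzero polynomial vanishes only on a null set. By compactness, the volume of the subset of $[-3/2,3/2]^d$ where a polynomial has modulus at most $t$ tends to zero with $t$, uniformly over unit coefficient vectors. Hence the eigenvalues of $\Sigma$ lie in $[c,C]$.

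Let $\bar f_Q$ be the projection of $f$ in $L^2(\mu|_{Q^*})$ onto the polynomials of degree at most $\ell$. This projection fixes those polynomials, and it maps a function bounded by one to a polynomial with bounded coefficients. Apply it to a Taylor remainder of $f$ and to $f$ itself. For a constant $K_1$ we obtain
$$|\bar f_Q(x)-f(x)|\le K_1\delta,\qquad |\bar f_Q(x)-\bar f_Q(y)|\le K_1\|x-y\|/h\qquad(x,y\in Q^*).\tag{A.1}$$
Set $K=2K_1+1$ and $K_2=K_1+K+1$.

Let $\hat\Sigma$ be the empirical version of $\Sigma$, and put
$$v=\frac1{nh^d}\sum_{X_i\in Q^*}u(X_i)\{Y_i-\bar f_Q(X_i)\}.$$
Each entry of $\hat\Sigma-\Sigma$ and of $v$ is an average of $n$ independent centered variables whose size and variance are at most $Ch^{-d}$. If $\|\hat\Sigma-\Sigma\|$ is at most half the least eigenvalue of $\Sigma$, then $|\hat f-\bar f_Q|=|u^\top\hat\Sigma^{-1}v|\le C\|v\|$ on $Q$. Bernstein's inequality gives
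$$\mathbb P(|\hat f(x)-\bar f_Q(x)|\ge t)\le Ce^{-ct^2/\sigma^2}\qquad(x\in Q,\ 0\le t\le1+K_2).$$

On each such $Q$ define $g(x)=\bar f_Q(x)-\delta\{K+\operatorname{frac}(nx_1/h)\}$. Then $|g-f|\le K_2\delta$, and
$$\mathbb P(\hat\phi(x)\ne\operatorname{sgn}g(x))\le Ce^{-cg(x)^2/\sigma^2}.\tag{A.2}$$

*Step 2: a margin bound for $g$.* Let $\sigma\le t<\delta$, and divide each $Q$ into small cubes of side $h/n$. On a small cube, $\bar f_Q$ varies by at most $C/n\le Ct$, while $\operatorname{frac}(nx_1/h)$ is uniformly distributed on $[0,1)$. Thus $\{|g|\le t\}$ fills at most a fraction $Ct/\delta$ of that cube.

Suppose a small cube contains a point $x\in A$ with $|g(x)|\le t$. Then $2K_1\delta<\bar f_Q(x)\le C\delta$, and (A.1) gives $0<f\le C\delta$ on $B(x,h/n)$. Choose one such ball for each such cube. These balls have bounded overlap, so (1) and (3) show that the cubes have total volume at most $C\delta^\alpha$. Therefore $\mu(|g|\le t)\le C\delta^{\alpha-1}t$.

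For $t\ge\delta$, condition (3) gives $\mu(f\ne0,|g|\le t)\le Ct^\alpha$. Since $\sigma\le\delta$, the two estimates imply
$$\mu(f\ne0,\ |g|\le2^i\sigma)\le C2^{i(1+\alpha)}\delta^{\alpha-1}\sigma\qquad(i\ge0).\tag{A.3}$$

*Step 3: conclusion.* Two runs can disagree only if one of them differs from $\operatorname{sgn}g$. Sum (A.2) over dyadic ranges of $|g|$ and use (A.3). The set $\{f\ne0\}$ contributes at most
$$C\delta^{\alpha-1}\sigma\le C\delta_n^\alpha\lambda^{\alpha-1-\kappa/2}$$
to CIS. On $\{f=0\}$ we have $g\le-\delta$, so this set contributes at most $C\mu(f=0)\exp(-c\lambda^{2+\kappa})$. That term vanishes under (A2).

Points with $|f|\le2K_2\delta$ contribute at most $C\delta^{1+\alpha}$ to the regret. Elsewhere $\operatorname{sgn}g=\operatorname{sgn}f$ and $|g|\ge|f|/2$. By (A.2) and (3), the remaining contribution is at most
$$C\sum_{i\ge0}(2^i\delta)^{1+\alpha}e^{-c4^i}\le C\delta^{1+\alpha}.\qquad\blacksquare$$

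### A.II Proof of Theorem 1(b)

Write $J=J(\lambda)$. Since $\gamma\le1$, we have $|f(x)-f(y)|\le L\|x-y\|^\gamma$. For a grid of cubes $R$ of side $\rho\le1$ and any $t\ge\rho^\gamma/2$,
$$\#\{R:\ R^*\text{ contains some }x\in A\text{ with }|f(x)|\le t\}\le Ct^\alpha\rho^{-d}.\tag{A.4}$$
Indeed, the corresponding balls $B(x,\rho)$ have bounded overlap, have mass at least $c\rho^d$, and lie in $\{|f|\le Ct\}$.

For each $Q$ that meets $A$, choose $y_Q\in Q\cap A$ and put $t_Q=|f(y_Q)|$. For a constant $K_3$, we have $|f-f(y_Q)|\le K_3\delta$ on every $q^*$ with $q\subset Q^*$. Call $Q$ *clear* if $t_Q\ge\max(2K_3,2/c_1)\delta$, and *unclear* otherwise.

*Step 1: clear cubes.* Suppose $f(y_Q)>0$; the other sign is symmetric. Then $t_Q/2\le f\le2t_Q$ on all the relevant $q^*$. Apply Hoeffding's inequality given the design, Chernoff's bound with (1), and a union bound. Outside an event of probability $CM\exp(-ct_Q^2/\delta_n^2)$, every $q\subset Q^*$ satisfies:

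- if $N_q>c_1k$, then $S_q\ge N_qt_Q/4$;
- if $q$ meets $A$, then $N_q\ge2c_1k$.

All summands of $T_Q$ are then nonnegative. If $q$ meets $A$, then $W_q=1$ and $S_q/\sqrt k\ge c_1\sqrt k\,t_Q/2\ge\lambda$, so its summand equals one. By (1), at least $4c_1M/\mu_+$ cubes $q\subset Q^*$ meet $A$. Hence $T_Q\ge4$, and $\hat\phi=\operatorname{sgn}f$ on $Q$.

By (A.4), the clear cubes contribute to CIS at most
$$CM\sum_{i\ge0}(2^i\delta)^\alpha e^{-c4^i\lambda^2}\le C\delta^\alpha\lambda^\kappa e^{-c\lambda^2}\le C\delta_n^\alpha\Gamma(\lambda).$$
Inserting a factor $2^i\delta$ in the sum bounds their regret by $C\delta^{1+\alpha}$. The unclear cubes lie in $\{|f|\le C\delta\}$, so their regret is also at most $C\delta^{1+\alpha}$.

*Step 2: the variance of $T_Q$.* Let $Z_q=W_q\psi(S_q/\sqrt k)$, and let a prime indicate that observation $n$ is deleted. One observation affects at most $3^d$ summands. The Efron–Stein inequality gives
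$$\operatorname{Var}T_Q\le CnM^{-2}\sum_{q\subset Q^*}\mathbb E(Z_q-Z_q')^2 .$$
By the definitions of $W_q$ and $\psi$,
$$|Z_q-Z_q'|\le C\,\mathbf 1\{X_n\in q^*\}\Big[\frac1k+\frac{\mathbf 1\{N_q'>c_1k\}}{J\sqrt k}\Big(1+\frac{|S_q'|}{\sqrt k}\Big)^{1-\alpha}\Big].\tag{A.5}$$
The event $\{X_n\in q^*\}$ has probability at most $Cb^d$ and is independent of the bracket.

Only cubes with $q^*\cap A\ne\emptyset$ matter. For each of them, let $t_q$ be the value of $|f|$ at a point of $q^*\cap A$. If $t_q$ exceeds a large multiple of $\delta_n$, then $f$ has one sign on $q^*$ and $|f|\ge t_q/2$ there. Given a design with $N_q'>c_1k$, Hoeffding's inequality then gives $|S_q'|/\sqrt k\ge ct_q/\delta_n$, except with probability $\exp(-ct_q^2/\delta_n^2)$. For smaller $t_q$, bound the last factor in (A.5) by one. In both cases,
$$n\,\mathbb E(Z_q-Z_q')^2\le C\big\{\delta_n^2+J^{-2}(1+t_q/\delta_n)^{2-2\alpha}\big\}.\tag{A.6}$$

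If $q\subset Q^*$ for an unclear $Q$, then $t_q\le C\delta$. By (A.4), there are at most $C\delta^\alpha b^{-d}$ such cubes $q$, and over them
$$\sum_q(1+t_q/\delta_n)^{2-2\alpha}\le C\delta_n^\alpha b^{-d}\sum_{i\ge0:\ 2^i\le C\lambda}2^{i(2-\alpha)}\le C\delta_n^\alpha b^{-d}J .$$
Each $q$ lies in $3^d$ of the cubes $Q^*$. Therefore
$$\sum_{Q\text{ unclear}}\operatorname{Var}T_Q\le CM^{-2}b^{-d}\delta_n^\alpha\,(\delta_n^2\lambda^\alpha+J^{-1}).$$

*Step 3: unclear cubes.* Two runs disagree at $x\in Q$ only if $\operatorname{frac}(x_1/h)$ lies between their two values of $T_Q$. So $Q$ contributes at most $\mu_+h^d(2\operatorname{Var}T_Q)^{1/2}$ to CIS. By (A.4), there are at most $C\delta^\alpha h^{-d}$ unclear cubes. By the Cauchy–Schwarz inequality, their total contribution is at most
$$C\delta_n^\alpha\big\{\lambda^\alpha M^{-1}(\delta_n^2\lambda^\alpha+J^{-1})\big\}^{1/2}.$$
Since $M\asymp\lambda^\kappa$, this is the stated bound.

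If $A$ is known, the weights are constant and only cubes meeting $A$ enter. Step 1 is unchanged. The term $1/k$ and the indicator of $\{N_q'>c_1k\}$ disappear from (A.5). The complementary event has probability at most $e^{-ck}\le\exp(-ct_q^2/\delta_n^2)$. Hence (A.6) holds without the term $\delta_n^2$. $\blacksquare$

### A.III Proof of Theorem 2

We move $f$ from negative to positive values along a path with small Fisher information. An accurate procedure must change its prediction somewhere on this path, and it is unstable while it does so. This principle underlies the coin-testing bound of Impagliazzo et al. (2022). Zhang (2026) implements it with score estimates and a cubic potential, as we do in Step 5.

The main task here is to construct a short path inside $\mathcal P$. For $\alpha>1$ we use a Cantor-type support, in the spirit of Whitney (1935), and we randomize the signs of $f$ near its crossing.

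We need the following case of Whitney's extension theorem, in which all prescribed derivatives are zero (Stein, 1970, Chapter VI, Theorem 4).

**Lemma A.1.** *Let $E\subset\mathbb R^d$ be closed. Suppose that $|F|\le D$ and $|F(x)-F(y)|\le D\|x-y\|^\gamma$ on $E$. Then $F$ has a $C^\ell$ extension to $\mathbb R^d$ that is bounded by $CD$ and satisfies the Taylor bound in (A1) with constant $CD$. Here $C$ depends only on $d$ and $\gamma$.*

Put $\delta=\lambda\delta_n$. In this proof $h=K_4\delta^{1/\gamma}$ and $\Delta=ah^\gamma$. We first choose $a$ small, then $K_4\ge1$ large, and finally $c_*$ so small that $h\le1/4$. The constants in Steps 1 and 2 depend only on $(d,\alpha,\gamma)$.

*Step 1: the marginal.* Let $H=h\max\{1,\lfloor h^{\alpha/\kappa-1}/4\rfloor\}$. Since $\alpha\le\kappa$, we have $H\le1/4$ and $H^d\asymp h^{\alpha\gamma}$. Tile $[0,H]^d$ by *blocks* of side $h$, indexed by $v$.

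If $1<\alpha<\kappa$, let $s$ be the largest integer with $2^{s\gamma}\le\lambda$. Otherwise let $s=0$. Put
$$\Lambda=2^{s\gamma},\qquad\varepsilon=\Delta/\Lambda,\qquad\omega_i=c_2\big\{2^{-(s-i)}+2^{-i(\kappa/\alpha-1)}\big\}\quad(1\le i\le s).$$
Choose $c_2>0$, independently of $s$, so that $\sum_i\omega_i\le1/2$.

In each block, the cube of generation zero is the concentric closed cube of side $h/2$. To obtain generation $i$, split each cube of generation $i-1$ into $2^d$ equal cubes, and shrink each about its center by the factor $1-\omega_i$. A cube of generation $i$ has side between $h2^{-i}/4$ and $h2^{-i}/2$. Two such cubes with the same parent are at distance at least $\omega_ih2^{-i}/4$.

Call the cubes of generation $s$ *sites*. Each block contains $M=2^{sd}=\Lambda^\kappa$ sites. Number them so that the sites inside any cube of the construction are consecutive. Let $A$ be the union of all sites and of $A_0=[0,1]^d\setminus[0,3H)^d$. Let $\mu$ be uniform on $A$; its density lies in $[1,4]$.

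We verify (A3). The set $A_0$ is a union of cubes of side $1/4$, which handles its points. For $x$ in a site, consider $B(x,\rho)$ with $\rho\le1$.

- If $\rho$ is at most the diameter of the site, the site fills a fixed fraction of the ball.
- From that scale up to $2\sqrt d\,h$, the ball contains a cube of the construction of side at least $c\rho$. Sites fill at least a fraction $2^{-d}$ of that cube.
- If $2\sqrt d\,h<\rho\le6H$, the ball contains at least $c(\rho/h)^d$ blocks.
- If $\rho>6H$, it contains a ball of radius $\rho/2$ centered in $A_0$.

The mass $w$ of one site and the total mass $m$ of all sites satisfy
$$w\asymp(h2^{-s})^d,\qquad m\asymp h^{\alpha\gamma}.$$

*Step 2: the regression functions.* We take $f=f_0+F$, where $F$ vanishes outside $(0,H)^d$. Let $\zeta$ be a smooth function into $[0,1]$ that is zero on $[-2,2]^d$ and one outside $(-3,3)^d$. Define
$$f_0(x)=a\|x\|^\gamma\zeta(x/H)\{1-\zeta(x)\}.$$
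It vanishes on the blocks and equals $a\|x\|^\gamma$ on $A_0$. Its derivatives of order $j\le\ell+1$ are bounded by $Ca\|x\|^{\gamma-j}$. Use $j=\ell+1$ when $\|x-y\|\le\|x\|/2$, and $j=\ell$ otherwise. This shows that its derivatives of order $\ell$ are $(\gamma-\ell)$-Hölder with constant $Ca$. Also,
$$\mu(x\in A_0:|f_0(x)|\le t)\le\min\{1,4(t/a)^\kappa\}\le4(t/a)^\alpha .$$

Draw independent $\theta_v$, uniform on $[-3,3]$. We define $F$ in two cases.

**Case $\alpha\le1$.** On block $v$, let $F=\Delta(\theta_v-u_v)\chi_v$. Here $u_v$ is the first coordinate, rescaled to run over $[0,1]$ in the block. The function $\chi_v$ is a rescaled copy of a fixed smooth cutoff, equal to one on the site and supported inside the block.

Derivatives of $F$ of order $j\le\ell+1$ are bounded by $Cah^{\gamma-j}$. So $F$ satisfies the Taylor bound with constant $Ca$. The sites contribute at most $m\min(1,4t/\Delta)\le4m(t/\Delta)^\alpha$ to $\mu(|f|\le t)$.

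**Case $\alpha>1$.** Put $z_{vj}=\Lambda^\alpha(\theta_v-j/M)$ for $1\le j\le M$. Given $\theta$, draw independent signs $\xi_{vj}$ with means $\max\{-1,\min(1,z_{vj})\}$. On site $j$ of block $v$, let $F$ equal
$$F_{vj}=\varepsilon\,\xi_{vj}\,(1\vee|z_{vj}|)^{1/\alpha}.$$
This differs by at most $2\varepsilon$ from $\varepsilon\operatorname{sgn}(z_{vj})|z_{vj}|^{1/\alpha}$. Hence
$$|F_{vj}-F_{vj'}|\le4\varepsilon+2\Delta(|j-j'|/M)^{1/\alpha}.$$
If the two sites first separate at generation $i$, then $|j-j'|/M\le2^{-(i-1)d}$. The last bound is then at most
$$C\Delta(2^{-s\gamma}+2^{-id/\alpha})\le Ca(\omega_ih2^{-i})^\gamma,$$
which is at most $Ca$ times the $\gamma$th power of their distance. Moreover $|F_{vj}|\le4\Delta$, and each site is at distance at least $h/4$ from the outside of its block. Lemma A.1, with $D=Ca$, therefore extends $F$ from the union of the sites and $\mathbb R^d\setminus(0,H)^d$.

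No site has $|F_{vj}|<\varepsilon$. For $t\ge\varepsilon$, the inequality $|F_{vj}|\le t$ requires $|\theta_v-j/M|\le(t/\Delta)^\alpha$. The number of such $j$ is at most
$$2M(t/\Delta)^\alpha+1\le3M(t/\Delta)^\alpha,$$
because $M\Lambda^{-\alpha}\ge1$. The sites thus contribute at most $3m(t/\Delta)^\alpha$ to $\mu(|f|\le t)$.

In both cases, take $a$ small enough that (A1) holds and $|f|\le1/2$. Every realization lies in $\mathcal P$ once $C_0\ge Ca^{-\alpha}$. On the sites of block $v$,
$$|\theta_v|\ge2\quad\Longrightarrow\quad|f|\ge\Delta\ \text{ and }\ \operatorname{sgn}f=\operatorname{sgn}\theta_v .\tag{A.7}$$

*Step 3: the random signs.* Assume for now that $\Psi$ is deterministic. Fix $x$ and $\theta$, and let
$$Z=\mathbf 1\{\hat\phi(x)=1\},\qquad p=\mathbb E(Z\mid\xi),\qquad\bar p=\mathbb EZ .$$
The two runs in the definition of CIS share $\xi$. We must therefore show that $\xi$ does not explain almost all of the variance of $Z$. Put $\tau=nw\varepsilon^2$ if $\alpha>1$, and $\tau=0$ otherwise. We claim that
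$$\mathbb E_\xi\,p(1-p)\ge e^{-2\tau}\,\bar p(1-\bar p).\tag{A.8}$$
There is nothing to prove when $\alpha\le1$. For $\alpha>1$ we adapt the tensorization of maximal correlation (Witsenhausen, 1975).

Index the sites with $|z|<1$, over all blocks, by $j$. Let $e_j$ be $\xi_j$ standardized to mean zero and variance one, and put $\hat e_j=\mathbb E(e_j\mid\mathcal D)$. The design $\mathbf X$ is independent of $\xi$. Given $\mathbf X$, the pairs consisting of $\xi_j$ and the labels in site $j$ are independent of each other and of all other labels. So the $\hat e_j$ are conditionally independent and centered, with $\mathbb E(\hat e_j^2\mid\mathbf X)\le1$.

Suppose site $j$ contains $n_j$ observations. Let $P_\pm$ be the laws of $n_j$ independent labels with mean $\pm\varepsilon$, and let $\pi=\mathbb P(\xi_j=1)$. Bayes' formula and the Cauchy–Schwarz inequality give
$$1-\mathbb E(\hat e_j^2\mid\mathbf X)=\sum_y\frac{P_+(y)P_-(y)}{\pi P_+(y)+(1-\pi)P_-(y)}\ge\Big(\sum_y\sqrt{P_+(y)P_-(y)}\Big)^2=(1-\varepsilon^2)^{n_j}.$$
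The right side has mean $(1-w\varepsilon^2)^n\ge e^{-2\tau}$. Thus $\mathbb E\prod_{j\in S}\hat e_j^2\le1-e^{-2\tau}$ for every nonempty set $S$.

Expand $G=p-\bar p$ in the orthonormal product basis as $\sum_{S\ne\emptyset}G_S\prod_{j\in S}e_j$. Then $\mathbb E(G\mid\mathcal D)=\sum_{S\ne\emptyset}G_S\prod_{j\in S}\hat e_j$, and these terms are orthogonal. Consequently,
$$\mathbb EG^2=\operatorname{Cov}\{Z,\mathbb E(G\mid\mathcal D)\}\le\big\{(1-e^{-2\tau})\operatorname{Var}(Z)\,\mathbb EG^2\big\}^{1/2}.$$
So $\mathbb EG^2\le(1-e^{-2\tau})\operatorname{Var}Z$. Since $\mathbb E_\xi\,p(1-p)=\operatorname{Var}Z-\mathbb EG^2$, claim (A.8) follows.

*Step 4: Fisher information.* Integrate out $\xi$, and fix all coordinates of $\theta$ except $\theta_v$. Given $\mathbf X$, the likelihood is positive and Lipschitz in $\theta_v$. It is continuously differentiable outside a fixed finite set. We find a uniform bound $I$ for its Fisher information.

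If $\alpha\le1$, then $|f|\le1/2$ allows
$$I=\tfrac43nw\Delta^2\le C\lambda^{2+\kappa}.\tag{A.9}$$

If $\alpha>1$, the conditional likelihood factors over sites, so their informations add. A site with $|z|<1$ has likelihood $\frac{1+z}2P_++\frac{1-z}2P_-$. By convexity of $t\mapsto1/t$ and symmetry, its information about $z$ is at most
$$\tfrac14\chi^2(P_+\|P_-)\le\Big(1+\frac{4\varepsilon^2}{1-\varepsilon^2}\Big)^{n_j}\le(1+6\varepsilon^2)^{n_j}.$$
The mean of this bound is at most $e^{6\tau}$. A site with $|z|>1$ has information at most $\frac43n_j\varepsilon^2|z|^{2/\alpha-2}$, whose mean is at most $e^{6\tau}|z|^{2/\alpha-2}$.

The points $z_{vj}$ lie in $[-4\Lambda^\alpha,4\Lambda^\alpha]$ and have spacing $\Lambda^\alpha/M\le1$. The information about $\theta_v$ is therefore at most
$$e^{6\tau}\Lambda^{2\alpha}\sum_j(1\vee|z_{vj}|)^{2/\alpha-2}\le Ce^{6\tau}M\Lambda^\alpha\Big(1+\int_1^{4\Lambda^\alpha}z^{2/\alpha-2}dz\Big).$$
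Substituting $z=t^\alpha$, we may take
$$I=Ce^{6\tau}\Lambda^{\kappa+\alpha}J(\Lambda).\tag{A.10}$$

*Step 5: conclusion.* Let $x$ lie in a site of block $v$, and regard $\bar p$ as a function of $\theta_v$. It is Lipschitz, and its derivative is the covariance of $Z$ with the score. Hence $|\bar p'|\le\sqrt I/2$ almost everywhere.

The function $\Phi(y)=3y^2-2y^3$ has $\Phi(0)=0$, $\Phi(1)=1$ and $\Phi'(y)=6y(1-y)\le3/2$. For $t\in[2,3]$ it follows that
$$1-\tfrac32\{\bar p(-t)+1-\bar p(t)\}\le\Phi(\bar p(t))-\Phi(\bar p(-t))\le3\sqrt I\int_{-3}^3\bar p(1-\bar p)\,d\theta_v .$$
Average over $t\in[2,3]$ and over the other coordinates of $\theta$. Then integrate over all sites with respect to $\mu$. Let $\overline{\mathrm{Regret}}$ and $\overline{\mathrm{CIS}}$ denote prior averages. Since $\theta_v$ has density $1/6$, (A.7) and (A.8) give
$$m\le\frac9\Delta\,\overline{\mathrm{Regret}}+9e^{2\tau}\sqrt I\ \overline{\mathrm{CIS}}.\tag{A.11}$$
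This inequality is linear in the two averages. Conditioning on a shared seed therefore extends it to randomized procedures. Knowledge of $\mu$ does not help, because $\mu$ is fixed throughout.

Since $m\Delta\ge caK_4^{\gamma(1+\alpha)}\delta^{1+\alpha}$, we can choose $K_4$ so that $m\Delta\ge18\delta^{1+\alpha}$. The regret constraint and (A.11) now give
$$\sup_{\mathcal P}\mathrm{CIS}(\Psi)\ge\frac{m}{18e^{2\tau}\sqrt I}\ge\frac{c\,\delta_n^\alpha\lambda^\alpha}{e^{2\tau}\sqrt I}.$$

- For $\alpha\le1$, (A.9) and (2) give $c\delta_n^\alpha\Gamma(\lambda)$.
- For $1<\alpha<\kappa$, we have $\Lambda\asymp\lambda$ and $h2^{-s}\asymp\delta_n^{1/\gamma}$, so $\tau\le C$. Then (A.10) gives $c\delta_n^\alpha\Gamma(\lambda)$.
- For $\alpha=\kappa>1$, we have $\Lambda=1$ and $\tau\le C\lambda^{2+\kappa}$. Then (A.10) gives $c\delta_n^\alpha\exp(-C\lambda^{2+\kappa})$. $\blacksquare$

### A.IV Proof of Theorem 4(a)

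We use a two-point comparison in the style of Brown and Low (1996). Let $\delta=\lambda\delta_n$, and let $h$ be the power of two in $[K_5\delta^{1/\gamma},2K_5\delta^{1/\gamma})$. For small $c_*$ we have $h\le1$. Put $\Delta=ah^\gamma$.

Tile $[0,1]^d$ by blocks of side $h$. The sites are now their concentric closed cubes of side $h/2$. The uniform law $\mu$ on the sites satisfies (A3) and gives each site mass $h^d$.

Let $N$ be the largest power of two not exceeding $h^{-\alpha\gamma}$. It divides $h^{-d}$, so the sites can be split into groups of size $N$. Treat the groups independently. With probability $1/2$, set $f=0$ on the whole group. Otherwise choose one site and one sign uniformly, and set $f=\pm\Delta$ on that site and $f=0$ on the others.

For small $a$, Lemma A.1 gives an extension satisfying (A1). Also,
$$\mu(0<|f|\le t)\le\mathbf 1\{t\ge\Delta\}/N\le2(t/a)^\alpha .$$
So every realization lies in $\mathcal P^\circ$.

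Fix $x$ in a site and condition on the other groups. Let $p_0$ be the probability of predicting $1$ at $x$ when its group is zero. Let $p_\pm$ be this probability when its site has value $\pm\Delta$.

Put $\tau=nh^d\Delta^2\le C\lambda^{2+\kappa}$. The $\chi^2$ divergence of either alternative sample law from the zero one is $(1+h^d\Delta^2)^n-1\le e^\tau$. The Cauchy–Schwarz inequality gives $|p_\pm-p_0|\le\{e^\tau p_0(1-p_0)\}^{1/2}$. Using $2\sqrt y\le\frac12+2y$, we obtain
$$\tfrac12\le(1-p_++p_-)+2e^\tau p_0(1-p_0).$$
Each alternative has prior probability $1/(4N)$, and the zero configuration has probability $1/2$. Averaging over the other groups and over $x$ gives
$$\tfrac12\le\frac{4N}\Delta\,\overline{\mathrm{Regret}}+2e^\tau\,\overline{\mathrm{CIS}} .$$
The first term is at most $4/(aK_5^{\gamma(1+\alpha)})$, which is at most $1/4$ for large $K_5$. Hence $\overline{\mathrm{CIS}}\ge e^{-\tau}/8$. $\blacksquare$

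### A.V Proofs of Theorem 3 and the Corollaries

Choose $\lambda_0\ge1$ so that $\lambda_0^{1+\alpha}$ exceeds the regret constants in Theorem 1. Use DP in cases (i) and (ii), and DV in case (iii), with parameter $\lambda/\lambda_0$. The regret constraint holds, and $\Gamma(\lambda/\lambda_0)\asymp\Gamma(\lambda)$ by (2). Theorem 2 supplies the matching lower bound. This proves Theorem 3.

For Corollary 1, apply Theorem 2 with a large fixed $\lambda$. For its second statement, let $\lambda\to\infty$ slowly in Theorem 1. In all three cases $\Gamma(\lambda)$ decays at least as fast as a negative power of $\lambda$.

For Corollary 2, choose $\lambda$ so that $(\lambda\delta_n)^{1+\alpha}\asymp\delta_n^\alpha\Gamma(\lambda)$. By (2), we can take
$$\lambda\delta_n=\begin{cases}n^{-1/(4+\kappa)},&\alpha<2,\\(n\log n)^{-1/(4+\kappa)},&\alpha=2,\\ \delta_n^{(\alpha+\kappa)/(2+\alpha+\kappa)},&\alpha>2.\end{cases}$$
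In each case $\lambda$ grows polynomially and $\lambda\delta_n\to0$. For $\alpha\ge2$ and large $n$, we have $\lambda^\alpha\le\delta_n^{-2\alpha/(2+\alpha+\kappa)}$, so the proviso in (iii) holds. Theorem 1 gives the upper bound. By Theorem 2, every procedure has either worst-case regret above $(\lambda\delta_n)^{1+\alpha}$ or worst-case CIS at least a constant multiple of it. $\blacksquare$
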